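# A short convergence proof for a splitting method for monotone inclusions of three operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Dong and Yu proposed a splitting method for finding a zero of the sum of a bounded linear monotone operator, an inverse strongly monotone operator and a maximal monotone operator in a real Hilbert space. Suppose that a zero exists and that the linear preconditioners are uniformly bounded and satisfy a uniform positivity condition. Their main theorem then says that the iterates converge weakly to a zero, and strongly if the first or the third operator is uniformly monotone. We give a short proof of this theorem in its full generality. The earlier proofs identify weak cluster points through the maximal monotonicity of the sum. We use instead one identity, which also yields the descent estimate. The convergence proof needs only the definitions and elementary facts about Hilbert spaces. It uses no sum theorem, no closedness theorem for graphs and no property of resolvents.

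**Keywords** Monotone inclusions · Splitting method · Inverse strongly monotone · Weak convergence · Elementary proof

**Mathematics Subject Classification** 47H05 · 65K15

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, and the problem is to find $x\in\mathcal H$ with

$$0\in Fx+Bx,\qquad F:=L+C. \tag{1}$$

Here $L$ is bounded, linear and monotone, $C$ is $c$-inverse strongly monotone, and $B$ is maximal monotone. We write $Z$ for the set of solutions.

Dong and Yu [1] solve (1) by a forward-backward step with a linear preconditioner $J_k$, followed by a projected descent step. Assume that $Z\neq\emptyset$, that the $J_k$ are uniformly bounded, and that the operators $J_k-L-\frac1{4c}I$ are strongly monotone with a common constant. Their main result [1, Theorem 4.1] states that the iterates converge weakly to a point of $Z$, and strongly if $L$ or $B$ is uniformly monotone.

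A first proof is the one in [1]. It follows the same plan as the analysis of a related method by Latafat and Patrinos [2]. One shows that the distance to each solution decreases, and then constructs points in the graph of $F+B$ whose second components tend to zero. To pass to the limit, one needs $F+B$ to be maximal monotone, and for this [1] refers to Brezis, Crandall and Pazy [3].

A second proof of the weak convergence, for the method without its extra projection, is contained in Giselsson's analysis of nonlinear forward-backward splitting [4]. Closely related frameworks are due to Bùi and Combettes [5] and Combettes [6]. The passage to the limit in [4] again relies on the maximality of a sum and on the weak-strong closedness of its graph.

A third treatment, by Marcavillaca and Roldán [7], gives a compact analysis that allows inexact steps. It ends with the same two theorems.

Our observation is that these theorems are not needed for (1). The usual descent estimate discards a square. If the square is kept, it shows at once that $C$ converges strongly along the iterates. The only remaining obstacle to taking weak limits in the monotonicity inequality for $B$ is a quadratic term in $L$, and adding the monotonicity inequality for $L$ cancels that term. The resulting identity serves twice: at a solution it gives the descent estimate, and at a weak cluster point it shows that this point is a solution. The theorem is that of [1], and the contribution here is the proof.

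Sect. 2 fixes the definitions and Sect. 3 recalls the method. The proof is in Sect. 4. Sect. 5 compares it with earlier proofs and credits the ideas it borrows, and Sect. 6 concludes.

## 2 Preliminaries

We write $(u,v)\in T$ for $v\in Tu$, and we denote strong and weak convergence by $\to$ and $\rightharpoonup$. For a bounded linear operator $J$, put $J^+:=\frac12(J+J^*)$, so that $\langle x,J^+x\rangle=\langle x,Jx\rangle$. The relation $J\succeq J'$ means that $\langle x,(J-J')x\rangle\ge0$ for all $x$.

**Definition 2.1** An operator $T:\mathcal H\rightrightarrows\mathcal H$ is *monotone* if $\langle u-u',v-v'\rangle\ge0$ whenever $(u,v),(u',v')\in T$. It is *maximal monotone* if, in addition, $T$ contains every pair $(p,w)$ such that

$$\langle p-u,\,w-v\rangle\ge0\qquad\text{for all }(u,v)\in T.$$

**Definition 2.2** An operator $T$ is *uniformly monotone* if there is a nondecreasing function $\phi:[0,\infty)\to[0,\infty)$, vanishing only at $0$, such that $\langle u-u',v-v'\rangle\ge\phi(\|u-u'\|)$ whenever $(u,v),(u',v')\in T$. It is *strongly monotone* if one can take $\phi(t)=\mu t^2$ with $\mu>0$.

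**Definition 2.3** For $c>0$, an operator $C:\mathcal H\to\mathcal H$ is *$c$-inverse strongly monotone* if $\langle x-x',Cx-Cx'\rangle\ge c\|Cx-Cx'\|^2$ for all $x,x'$.

If $S$ is bounded, linear, self-adjoint and strongly monotone, then so is $S^{-1}$. The norms $\|x\|_S:=\langle x,Sx\rangle^{1/2}$ and $\|x\|_{S^{-1}}$ are then equivalent to $\|x\|$. We write $P^S_{\mathcal X}$ for the projection onto a nonempty closed convex set $\mathcal X$ in the norm $\|\cdot\|_S$.

We use three textbook facts.

- **(H1)** If $z\in\mathcal X$, then $\|P^S_{\mathcal X}[w]-z\|_S\le\|w-z\|_S$ for every $w$.
- **(H2)** If $a^k\rightharpoonup a$ and $w^k\to w$, then $\langle a^k,w^k\rangle\to\langle a,w\rangle$.
- **(H3)** A bounded sequence has a weak cluster point, that is, a weak limit of a subsequence. If it has only one, it converges weakly to that point.

## 3 Method

The following is [1, Algorithm 3.1], with names given to the recurring quantities.

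**Algorithm 3.1**

**Step 0.** Take $x^0\in\mathcal H$, $\theta\in(0,2)$ and an operator $S$ as in Sect. 2. Put $k:=0$.

**Step 1** (Forward-backward step). Take a bounded linear operator $J_k$ and find $y^k$ with

$$(J_k+B)y^k\ni(J_k-F)x^k. \tag{2}$$

Stop if $y^k=x^k$. If not, put $D_k:=J_k^+-L^+-\frac1{4c}I$ and

$$r^k:=x^k-y^k,\qquad d^k:=(J_k-L)r^k,\qquad \delta_k:=\langle r^k,D_kr^k\rangle,\qquad \gamma_k:=\frac{\theta\,\delta_k}{\|d^k\|^2_{S^{-1}}}. \tag{3}$$

**Step 2** (Descent step). Take a closed convex set $\mathcal X_k\supseteq Z$ and put

$$x^{k+1}:=P^S_{\mathcal X_k}\big[x^k-\gamma_kS^{-1}d^k\big]. \tag{4}$$

Increase $k$ by one and return to Step 1.

In this notation, (2) and the definition of $\delta_k$ read

$$b^k:=d^k-Ly^k-Cx^k\in By^k,\qquad \delta_k=\langle r^k,d^k\rangle-\frac1{4c}\|r^k\|^2. \tag{5}$$

## 4 Convergence Properties

**Assumption 4.1**

(i) $L:\mathcal H\to\mathcal H$ is bounded, linear and monotone.

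(ii) $C:\mathcal H\to\mathcal H$ is $c$-inverse strongly monotone.

(iii) $B:\mathcal H\rightrightarrows\mathcal H$ is maximal monotone.

(iv) $S$ is bounded, linear, self-adjoint and strongly monotone.

(v) $Z\ne\emptyset$.

Uniform monotonicity, which [1] lists among its standing assumptions, will be needed only for strong convergence. We begin with the identity on which the proof rests.

**Lemma 4.1** *Under Assumption 4.1, for every $p\in\mathcal H$ and every $(u,v)\in B$,*

$$\begin{aligned}&\langle y^k-u,\;d^k-Cx^k-Lp-v\rangle+\langle u-p,\;L(y^k-p)\rangle\\&\qquad=\langle y^k-u,\;b^k-v\rangle+\langle y^k-p,\;L(y^k-p)\rangle\;\ge\;0.\end{aligned} \tag{6}$$

*Proof* For the equality, substitute $d^k-Cx^k-Lp=b^k+L(y^k-p)$ and collect the two terms containing $L(y^k-p)$. The two terms on the second line are nonnegative because $B$ and $L$ are monotone. □

**Theorem 4.1** (Dong and Yu [1]) *Let Assumption 4.1 hold, and suppose that for some $\rho>0$*

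$$J_k^+\succeq L^++\frac1{4c}I+\rho I\quad\text{for all }k,\qquad \sup_k\|J_k\|<\infty. \tag{7}$$

*If Algorithm 3.1 stops, its last iterate belongs to $Z$. Otherwise:*

*(i) $\{x^k\}$ converges weakly to a point of $Z$;*

*(ii) the convergence is strong if $L$ or $B$ is uniformly monotone.*

*Proof* If $y^k=x^k$, then (2) says that $x^k\in Z$. So assume that $r^k\ne0$ for all $k$. By (7), there is $K>0$ such that

$$\delta_k\ge\rho\|r^k\|^2,\qquad \|d^k\|_{S^{-1}}\le K\|r^k\|\qquad\text{for all }k. \tag{8}$$

In particular, $d^k\neq0$ by (5), and $\gamma_k>0$.

*Descent.* Fix $x^*\in Z$ and put $e^k:=Cx^k-Cx^*$. Taking $p=u=x^*$ and $v=-Fx^*$ in (6) gives

$$m_k:=\langle y^k-x^*,d^k-e^k\rangle=\langle y^k-x^*,b^k+Fx^*\rangle+\langle y^k-x^*,L(y^k-x^*)\rangle\ge0. \tag{9}$$

Write $y^k=x^k-r^k$ in the definition of $m_k$, use $\langle x^k-x^*,e^k\rangle\ge c\|e^k\|^2$, and complete the square:

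$$\begin{aligned}\langle x^k-x^*,d^k\rangle&=m_k+\langle r^k,d^k\rangle+\langle x^k-x^*,e^k\rangle-\langle r^k,e^k\rangle\\&\ge m_k+\delta_k+c\Big\|e^k-\frac{r^k}{2c}\Big\|^2.\end{aligned} \tag{10}$$

Thus $\langle x^k-x^*,d^k\rangle\ge\delta_k$. By (H1), (3) and (8),

$$\begin{aligned}\|x^{k+1}-x^*\|_S^2&\le\|x^k-x^*\|_S^2-2\gamma_k\delta_k+\gamma_k^2\|d^k\|_{S^{-1}}^2\\&=\|x^k-x^*\|_S^2-\theta(2-\theta)\frac{\delta_k^2}{\|d^k\|_{S^{-1}}^2}\\&\le\|x^k-x^*\|_S^2-\theta(2-\theta)\frac{\rho^2}{K^2}\|r^k\|^2.\end{aligned}$$

Hence $\|x^k-x^*\|_S$ converges for each $x^*\in Z$, the sequence $\{x^k\}$ is bounded, $r^k\to0$, and $d^k\to0$ by (8). The left side of (10) therefore tends to zero, and so does each of the three nonnegative terms on its last line. This gives

$$m_k\to0,\qquad Cx^k\to Cx^*. \tag{11}$$

*Proof of (i).* Let $x^k\rightharpoonup p$ along a subsequence. Along it, $y^k\rightharpoonup p$ as well. Since $Cx^k$ converges strongly, (H2) gives

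$$c\|Cx^k-Cp\|^2\le\langle x^k-p,\;Cx^k-Cp\rangle\to0.$$

So $d^k-Cx^k\to-Cp$ strongly, while $L(y^k-p)\rightharpoonup0$ because $L$ is bounded and linear. By (H2), we may pass to the limit in the first line of (6):

$$\langle p-u,\;-Fp-v\rangle\ge0\qquad\text{for all }(u,v)\in B.$$

By Definition 2.1, $-Fp\in Bp$. Thus every weak cluster point lies in $Z$.

If $p$ and $q$ are weak cluster points, it follows that

$$2\langle x^k,S(p-q)\rangle=\|x^k-q\|_S^2-\|x^k-p\|_S^2+\|p\|_S^2-\|q\|_S^2$$

converges. Its limit equals both $2\langle p,S(p-q)\rangle$ and $2\langle q,S(p-q)\rangle$, so $\|p-q\|_S^2=0$. Now (H3) gives (i).

*Proof of (ii).* If $L$ or $B$ is uniformly monotone with modulus $\phi$, then (9) and (11) give $\phi(\|y^k-x^*\|)\le m_k\to0$. As $\phi$ is nondecreasing and positive on $(0,\infty)$, this forces $y^k\to x^*$. Hence $x^k=y^k+r^k\to x^*$. □

*Remark 4.1* The proof gives slightly more than the statement. By (11), $Cx^k$ converges strongly without any uniform monotonicity. Also, in (ii) it is enough that $L+B$ be uniformly monotone. Indeed, $d^k-Cx^k\in(L+B)y^k$ and $-Cx^*\in(L+B)x^*$, so again $m_k\ge\phi(\|y^k-x^*\|)$.

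*Remark 4.2* As in [1], the theorem concerns sequences generated by the algorithm, so the solvability of (2) plays no part in its proof. For completeness, here is the standard reason why (2) has exactly one solution. By Minty's theorem [8], $(I+tB)^{-1}$ is everywhere defined and nonexpansive for $t>0$. By (7), $\|I-tJ_k\|^2\le1-2t\rho+t^2\|J_k\|^2<1$ for small $t>0$. For such $t$, the map

$$y\mapsto(I+tB)^{-1}\big(y-tJ_ky+t(J_k-F)x^k\big)$$

is a contraction, and its fixed points are the solutions of (2).

## 5 Relations to other proofs

### 5.1 Case 1: the original proof

The argument in [1] bounds the cross term involving $C$ by Young's inequality, which loses the square in (10). It then forms a residual in $(F+B)y^k$ and identifies the weak cluster points by three facts:

1. $C$ is Lipschitz continuous, so the residual tends to zero.
2. $F+B$ is maximal monotone.
3. The graph of a maximal monotone operator is sequentially closed in the weak-strong topology.

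The second fact is the substantial one. Even for a Lipschitz continuous $F$, its usual proof goes through Minty's theorem and a fixed point argument.

Sect. 4 neither quotes nor reproves these facts, and it never forms this residual. Their place is taken by (11), one application of Definition 2.3, and a limit in (6), which was already needed for the descent estimate. The maximality of $B$ is used once, in the form of its definition.

### 5.2 Case 2: general projection frameworks

For $\mathcal X_k\equiv\mathcal H$, Algorithm 3.1 is Giselsson's method [4] with backward operator $L+B$ and kernel $J_k-L$. To deduce weak convergence from [4, Theorem 2], one must first know that $L+B$ is maximal monotone. The proof of [4, Proposition 6] then applies the sum theorem again to add $C$, and uses the closedness of the resulting graph [9, Corollary 25.5 and Proposition 20.38]. The proof of [7, Theorem 3.5] invokes the same two results, and that of [2, Theorem 3.1] ends in the same way.

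The frameworks [4–7] also cover nonlinear problems beyond (1). Our cancellation in (6) uses the linearity of $L$, and we claim a simplification only for the setting of Theorem 4.1.

### 5.3 Case 3: closedness results for two operators

One can also avoid the sum theorem by a closedness result of Bauschke [10, Corollary 3] for pairs of maximal monotone operators, as Svaiter [11] does for the Douglas-Rachford method. For (1), that route requires the maximality of $F$, a further subsequence along which $Fy^k$ converges weakly, and the closedness result itself. None of these is needed above.

### 5.4 Case 4: borrowed ideas

The individual devices in Sect. 4 are classical.

- Inequality (10) without its square is, in substance, the separation estimate of [1, Lemma 4.1] and [4, Theorem 1]. The decrease of the distance is the usual Fejér computation.
- Strong convergence of the inverse strongly monotone term is familiar from the ordinary forward-backward method; see Tseng [12] and [9, Theorem 26.14].
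- Taking limits in a monotonicity inequality against fixed test pairs goes back to Minty and Browder.
- Adding $\langle y^k-p,L(y^k-p)\rangle$ is the usual way to show that a nonnegative quadratic form is weakly lower semicontinuous, a property long used for variational inequalities [13].
- The uniqueness of the weak cluster point is Opial's argument [14].

What we add is their arrangement around (6), which lets one computation give both the descent and the identification of the limit.

## 6 Conclusions

We have proved the convergence theorem of Dong and Yu from the definitions and the facts (H1)–(H3), under Assumption 4.1 and their condition (7). The proof allows variable preconditioners that need not be self-adjoint, a general metric $S$, arbitrary closed convex sets $\mathcal X_k\supseteq Z$, and every $\theta\in(0,2)$. It yields weak convergence, and strong convergence when $L$ or $B$ is uniformly monotone, without using the maximal monotonicity of any sum.
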